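\documentclass[aps,pra,11pt,onecolumn,nofootinbib,tightenlines]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fn}{F_n^{\mathrm{merg}}(\psi,r)}
\newcommand{\Esc}{E_{\mathrm{sc}}^{\mathrm{merg}}(\psi,r)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{An Elementary Proof of the Strong Converse Exponent of Quantum State Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Berta, Cheng, Rubboli, and Tomamichel that expresses the strong converse exponent for the entanglement cost of one-way quantum state merging, measured in fidelity, through the $\alpha$-$z$ conditional R\'enyi entropies with $z=\alpha/2$ and $\alpha\in[1,2]$. The proof covers every finite-dimensional pure source and every rate. Both directions rest on one polar decomposition: the converse follows from H\"older's inequality, and achievability from the fourth moment of a random matrix. The two bounds agree up to a factor polynomial in the blocklength.
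\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

In quantum state merging, Alice and Bob hold the systems $A$ and $B$ of a pure state $\psi_{ABR}$, and Bob is to end up with both systems, still entangled in the same way with the reference $R$. Classical messages from Alice to Bob are free, and the resource counted is entanglement. Horodecki, Oppenheim, and Winter showed that the optimal net cost per copy is $H(A|B)_\psi$~\cite{HOW05,HOW07}.

At a cost rate $r<H(A|B)_\psi$, the best squared fidelity $\Fn$ for $n$ copies decays exponentially. This was shown by Sharma~\cite{Sharma}; see also the related bounds of Leditzky, Wilde, and Datta~\cite{LWD}. Berta, Cheng, Rubboli, and Tomamichel~\cite{BCRT} found the exact rate of decay: for every finite-dimensional $\psi_{ABR}$ and every $r\in\mathbb{R}$,
\begin{align}
 \lim_{n\to\infty}-\frac1n\log\Fn
 =\max_{\alpha\in[1,2]}\frac{2(\alpha-1)}{\alpha}
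 \left[H_{\alpha,\alpha/2}^{\uparrow}(A|B)_\psi-r\right].
 \label{eq:intro}
\end{align}
Their proof works on the system $AR$. Its converse starts from the one-shot bound in terms of the partially smoothed conditional min-entropy~\cite{ABJT}. Its achievability part combines a relative-entropy decoupling theorem~\cite{BCY} with a Log-Euclidean change of measure, a minimax theorem, and double blocking~\cite{MO}, followed by double pinching with a universal state~\cite{RT}. Additivity, data processing, and duality of the club-sandwiched conditional entropy~\cite{RGT} then lead to \eqref{eq:intro}.

Later work has treated merging under a constraint on communication. Li and Li~\cite{LiLi} use the Log-Euclidean method with double blocking, and also recover the exponent of the partially smoothed conditional min-entropy from Ref.~\cite{BCRT}. George, Berta, and Tomamichel~\cite{GBT} express optimal fidelities as norms of an operator built from the source, and compare real with complex interpolation. Such a comparison was used earlier by Li, Qiu, and Zhang for soft covering and privacy amplification~\cite{LQZ}.

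In this paper we prove \eqref{eq:intro} without any of these entropic or interpolation results. Beyond linear algebra and calculus, we use only H\"older's inequality and the textbook lower bound on the probability of a type class. We work on $AB$ throughout. Put $\rho=\psi_{AB}$ and $s=1-1/\alpha$. For a positive definite state $\sigma_B$, the polar decomposition of $\sigma_B^{-s}\rho$ can be written as
\begin{align}
 \rho=N\,\sigma_B^{s}\,\eta_{AB}^{1-s}\,U,
 \label{eq:intro-factorization}
\end{align}
where $\eta$ is a state, $U$ is unitary, and $\log N=sD_{\alpha,\alpha/2}(\rho\|I_A\otimes\sigma_B)$. We call $\eta$ the tilted state.

For the converse, we observe that the fidelity under Bob's best decoder is a sum of squared trace norms of operators that are linear in $\rho$. We insert \eqref{eq:intro-factorization} and apply H\"older's inequality once.

For achievability, we optimize $s$ and $\sigma$. Stationarity in $\sigma$ gives $\sigma=\eta_B$, and stationarity in $s$ gives $H(A|B)_\eta=r$ unless $s$ is an endpoint. By \eqref{eq:intro-factorization}, multiplying $\rho^{\otimes n}$ by contractions turns it into an explicit multiple of $QP$, where $Q$ and $P$ project onto typical eigenspaces of $\eta_B^{\otimes n}$ and $\eta_{AB}^{\otimes n}$. For this product of two projections, a fourth-moment estimate of a random measurement is tight up to a polynomial factor. The projections need not commute, so no pinching is required. As a by-product, the limit in \eqref{eq:intro} is approached at speed $O(n^{-1}\log n)$.

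Several of the ingredients have earlier sources. Random measurements followed by Uhlmann decoding go back to Ref.~\cite{HOW07}. H\"older's inequality with an auxiliary state also drives the converses of Refs.~\cite{RT,BCRT}. The identity $\sigma=\eta_B$ is the known fixed-point condition for $\alpha$-$z$ conditional entropies~\cite{BRT}, which we rederive. Tilted states of this kind were used by Cheng and Tomamichel~\cite{CT} and by Cheng, Hirche, and Tomamichel~\cite{CHT} to prove continuity of R\'enyi capacities, and tilting until the target rate becomes typical is Cram\'er's method~\cite{DZ}. The fourth-moment estimate is Littlewood's argument~\cite{Littlewood}, in the matrix form familiar from noncommutative Khintchine inequalities~\cite{LPP,HM}. Our contribution is to insert \eqref{eq:intro-factorization} directly into the merging fidelity and to obtain both bounds from it.

Section~\ref{sec:preliminaries} fixes notation and proves two auxiliary estimates. Section~\ref{sec:merging} describes the task and states the theorem. Sections~\ref{sec:converse} and~\ref{sec:achievability} contain the converse and achievability proofs, and Section~\ref{sec:conclusion} discusses the form of the exponent.

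\section{Entropic quantities and preliminaries}
\label{sec:preliminaries}

\subsection{Notation and basic entropies}

Hilbert spaces have finite dimension, logarithms are binary, and $[x]_+:=\max\{x,0\}$. Identity tensor factors are often left out. Powers of a positive semidefinite operator are taken on its support, so that its zeroth power is its support projection. We write $H(\tau):=-\Tr[\tau\log\tau]$ and $H(A|B)_\tau:=H(\tau_{AB})-H(\tau_B)$.

For a possibly rectangular matrix $X$, let $\norm{X}_p:=(\Tr[(X^\dagger X)^{p/2}])^{1/p}$, and let $\norm{X}_\infty$ be the operator norm. We call $X$ a contraction if $\norm{X}_\infty\leq1$. H\"older's inequality~\cite{Bhatia} states that
\begin{align}
 \norm{XYZ}_1\leq\norm{X}_{1/a}\norm{Y}_{1/b}\norm{Z}_{1/c}
 \qquad\text{for } a,b,c\geq0,\quad a+b+c=1,
 \label{eq:holder}
\end{align}
where $1/0:=\infty$.

\subsection{R\'enyi conditional entropies and tilted states}

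Let $\rho=\rho_{AB}$ be a state. Call a state $\sigma$ on $B$ \emph{admissible} if $\supp\rho_B\subseteq\supp\sigma$. For $\alpha>1$ and $z>0$, the $\alpha$-$z$ R\'enyi divergence~\cite{AD} and the optimized conditional entropy are
\begin{align}
 D_{\alpha,z}(\rho\|I_A\otimes\sigma)
 &:=\frac{1}{\alpha-1}\log\Tr\left[\left(
 \rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}
 \right)^z\right],
 \label{eq:alpha-z}\\
 H_{\alpha,z}^{\uparrow}(A|B)_\rho
 &:=-\inf_{\sigma}D_{\alpha,z}(\rho\|I_A\otimes\sigma).
\end{align}
The infimum runs over admissible states, the divergence being $+\infty$ for all others. At $\alpha=1$ the conditional entropy is $H(A|B)_\rho$.

Fix $r\in\mathbb{R}$. For $s\in[0,1/2]$ and admissible $\sigma$, define
\begin{align}
 N(s,\sigma):=\norm{\sigma^{-s}\rho}_{1/(1-s)},
 \qquad
 \phi(s,\sigma):=sr+\log N(s,\sigma).
 \label{eq:phi}
\end{align}
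Let $\alpha=1/(1-s)$, which ranges over $[1,2]$. For $z=\alpha/2$, the trace in \eqref{eq:alpha-z} is $\Tr[(\rho\sigma^{-2s}\rho)^{\alpha/2}]=N(s,\sigma)^\alpha$. Hence
\begin{align}
 \frac{2(\alpha-1)}{\alpha}\left[H_{\alpha,\alpha/2}^{\uparrow}(A|B)_\rho-r\right]
 =-2\inf_\sigma\phi(s,\sigma).
 \label{eq:exponent-phi}
\end{align}
At $\alpha=1$ both sides vanish, since $\phi(0,\sigma)=0$.

The \emph{tilted state} of the pair $(s,\sigma)$ is the state on $AB$ given by
\begin{align}
 \eta:=N^{-\alpha}\left(\sigma^{-s}\rho^2\sigma^{-s}\right)^{\alpha/2},
 \qquad N=N(s,\sigma).
 \label{eq:tilted}
\end{align}
Any square matrix can be written as $X=(XX^\dagger)^{1/2}U$ with $U$ unitary. For $X=\sigma^{-s}\rho$ this reads $\sigma^{-s}\rho=N\eta^{1-s}U$. Since $\sigma$ is admissible, we obtain
\begin{align}
 \rho=N\,\sigma^s\,\eta^{1-s}\,U.
 \label{eq:factorization}
\end{align}

\subsection{Auxiliary results}

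The following two estimates are standard in kind, and we include their proofs.

\begin{lemma}[Fourth-moment bound]
\label{lem:moment}
Let $Z=\sum_jg_jZ_j$ be a finite sum, where the $Z_j$ are fixed matrices, not all zero, and the $g_j$ are independent and uniform on $\{\pm1,\pm\mathrm{i}\}$. Then
\begin{align}
 \E\norm{Z}_1\geq\frac{\E\norm{Z}_2^2}{\sqrt v},
 \qquad
 v:=\norm{\E ZZ^\dagger}_\infty+\norm{\E Z^\dagger Z}_\infty.
\end{align}
\end{lemma}

\begin{proof}
Let $m_p:=\E\norm{Z}_p^p$. The operators $\E ZZ^\dagger=\sum_jZ_jZ_j^\dagger$ and $\E Z^\dagger Z=\sum_jZ_j^\dagger Z_j$ both have trace $m_2$. The moment $\E[g_i\bar g_jg_k\bar g_l]$ is one if $(i,k)=(j,l)$ or $(i,k)=(l,j)$, and zero otherwise. Expanding $\Tr[ZZ^\dagger ZZ^\dagger]$ therefore gives
\begin{align}
 m_4=\Tr\left[(\E ZZ^\dagger)^2\right]+\Tr\left[(\E Z^\dagger Z)^2\right]
 -\sum_j\norm{Z_j}_4^4\leq v\,m_2.
\end{align}
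The scalar H\"older inequality, applied to the singular values of $Z$, gives $m_2^3\leq m_1^2m_4$. Thus $m_2^2\leq v\,m_1^2$.
\end{proof}

\begin{lemma}[A typical pair of eigenspaces]
\label{lem:types}
For every state $\eta_{AB}$ there is a constant $c\geq0$ with the following property. For every $n\geq1$, there are eigenvalues $\lambda>0$ of $\eta_{AB}^{\otimes n}$ and $\mu>0$ of $\eta_B^{\otimes n}$, with spectral projections $P$ and $Q$, such that
\begin{align}
 \left|\log\frac{\mu}{\lambda}-nH(A|B)_\eta\right|\leq c,
 \qquad
 \lambda\Tr[P(I_{A^n}\otimes Q)]\geq(n+1)^{-c}.
 \label{eq:types}
\end{align}
\end{lemma}

\begin{proof}
Let $\eta_{AB}=\sum_i\lambda_iP_i$ and $\eta_B=\sum_j\mu_jQ_j$ be the spectral decompositions over the nonzero eigenvalues. Following Nussbaum and Szko{\l}a~\cite{NS}, set $p(i,j):=\lambda_i\Tr[P_i(I_A\otimes Q_j)]$. This is a probability distribution with marginals $\lambda_i\Tr P_i$ and $\mu_j\Tr Q_j$, so the mean of $\log(\mu_j/\lambda_i)$ under $p$ is $H(A|B)_\eta$.

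Round the numbers $np(i,j)$ to integers $n\hat p(i,j)$ with sum $n$, changing each by less than one. In particular, $\hat p$ vanishes wherever $p$ does. Put
\begin{align}
 \lambda:=\prod_{i,j}\lambda_i^{n\hat p(i,j)},
 \qquad
 \mu:=\prod_{i,j}\mu_j^{n\hat p(i,j)}.
\end{align}
The first bound in \eqref{eq:types} holds for any $c\geq\sum_{i,j}|\log(\mu_j/\lambda_i)|$.

Expand $P$ and $Q$ into tensor products of the $P_i$ and of the $Q_j$. This shows that $\lambda\Tr[P(I_{A^n}\otimes Q)]$ is the probability that $n$ independent samples $(i_t,j_t)$ from $p$ satisfy $\prod_t\lambda_{i_t}=\lambda$ and $\prod_t\mu_{j_t}=\mu$. The event contains all sequences with empirical distribution $\hat p$. These have total probability at least $(n+1)^{-|\supp p|}2^{-nD(\hat p\|p)}$~\cite[Theorem~11.1.4]{CoverThomas}, where
\begin{align}
 D(\hat p\|p):=\sum_{\supp p}\hat p\log\frac{\hat p}{p}
 \leq\frac{1}{\ln2}\sum_{\supp p}\frac{(\hat p-p)^2}{p}=O(n^{-2}).
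\end{align}
The second bound follows for $c$ large enough.
\end{proof}

\section{Quantum state merging and the strong converse exponent}
\label{sec:merging}

We use the model of Ref.~\cite{BCRT}. Let $|\Phi_K\rangle:=K^{-1/2}\sum_{k=1}^K|k\rangle|k\rangle$. In a one-way protocol for a pure state $\psi_{ABR}$ with Schmidt ranks $K$ and $L$, Alice and Bob also share $\Phi_K$ on $K_AK_B$. Alice applies an instrument $AK_A\to L_A$ with finitely many outcomes and announces the outcome. Depending on it, Bob applies a channel $BK_B\to\widehat ABL_B$. Here $|L_A|=|L_B|=L$, and $\widehat A$ is a copy of $A$, which we identify with $A$. The squared fidelity of the protocol is the overlap $\Tr[\omega(\Phi_L\otimes\psi_{\widehat ABR})]$ of its output state $\omega$ with the pure target.

Let $F(\psi;K,L)$ be the supremum of the squared fidelity over these protocols. For $n$ copies and a net entanglement cost of at most $nr$, set
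\begin{align}
 \Fn:=\sup\left\{F(\psi^{\otimes n};K,L):K,L\in\mathbb{N},\ \log K-\log L\leq nr\right\}.
\end{align}

\begin{theorem}[Exact strong converse exponent]
\label{thm:main}
Let $\psi_{ABR}$ be a finite-dimensional pure state and let $r\in\mathbb{R}$. Then the limit $\Esc:=\lim_{n\to\infty}-\frac1n\log\Fn$ exists, and
\begin{align}
 \boxed{
 \Esc=\max_{\alpha\in[1,2]}\frac{2(\alpha-1)}{\alpha}
 \left[H_{\alpha,\alpha/2}^{\uparrow}(A|B)_\psi-r\right]
 }
 \label{eq:main}
\end{align}
The exponent is positive if and only if $r<H(A|B)_\psi$. Moreover, there is a constant $C=C(\psi,r)$ such that, for all $n\geq1$,
\begin{align}
 (n+1)^{-C}\,2^{-n\Esc}\leq\Fn\leq2^{-n\Esc}.
 \label{eq:polynomial}
\end{align}
\end{theorem}

Apart from the lower bound in \eqref{eq:polynomial}, this statement is due to Berta, Cheng, Rubboli, and Tomamichel~\cite{BCRT}. From now on, $\rho:=\psi_{AB}$.

\section{Converse}
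\label{sec:converse}

For an operator $M:AK_A\to L_A$, let $M^{lk}:=\langle l|M|k\rangle$, which maps $A$ to $\mathbb{C}$. Transposing the entanglement registers gives
\begin{align}
 M^\Gamma:=\sum_{k,l}M^{lk}\otimes|k\rangle\langle l|\;:\;AL_B\to K_B.
\end{align}
For an operator $X$ on $AB$, we write $M^\Gamma X$ for $(M^\Gamma\otimes I_B)(X\otimes I_{L_B})$, which maps $ABL_B$ to $BK_B$. Since $M^\Gamma$ does not act on $B$, any operators $Q$ on $B$ and $V$ on $AB$ satisfy
\begin{align}
 M^\Gamma(QXV)=(Q\otimes I_{K_B})\,(M^\Gamma X)\,(V\otimes I_{L_B}).
 \label{eq:module}
\end{align}
The next lemma, a form of Uhlmann's theorem~\cite{Uhlmann}, carries out the optimization over Bob's channels. It is used in both directions of the proof.

\begin{lemma}[Trace-norm formula for the fidelity]
\label{lem:fidelity}
For every pure state $\psi_{ABR}$ and all $K,L\in\mathbb{N}$,
\begin{align}
 F(\psi;K,L)=\frac{1}{KL}\sup_{\{M_x\}}\sum_x\norm{M_x^\Gamma\rho}_1^2,
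 \label{eq:fidelity}
\end{align}
where the supremum is over finite families $M_x:AK_A\to L_A$ with $\sum_xM_x^\dagger M_x=I$.
\end{lemma}

\begin{proof}
We may assume that each outcome $x$ of Alice's instrument has a single Kraus operator $M_x$, because she can announce the Kraus index and Bob can ignore it. For $W:BK_B\to\widehat ABL_B$, write $W^{lk}:=\langle l|W|k\rangle$. Then
\begin{align}
 \langle\Phi_L|\langle\psi|\,(M_x\otimes W)\,|\psi\rangle|\Phi_K\rangle
 =\frac{1}{\sqrt{KL}}\sum_{k,l}\Tr\left[W^{lk}M_x^{lk}\rho\right]
 =\frac{\Tr[WZ]}{\sqrt{KL}},
 \qquad Z:=M_x^\Gamma\rho.
\end{align}
If Bob's channel for outcome $x$ has Kraus operators $W_y$, this outcome thus contributes $\frac{1}{KL}\sum_y|\Tr[W_yZ]|^2$ to the squared fidelity. Let $Z=\sum_iz_i|u_i\rangle\langle v_i|$ be a singular value decomposition. The triangle inequality and $\sum_yW_y^\dagger W_y=I$ give
\begin{align}
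 \Big(\sum_y|\Tr[W_yZ]|^2\Big)^{1/2}
 \leq\sum_iz_i\Big(\sum_y|\langle v_i|W_y|u_i\rangle|^2\Big)^{1/2}
 \leq\sum_iz_i=\norm{Z}_1.
\end{align}
Bob attains equality by taking the contraction $\sum_i|v_i\rangle\langle u_i|$ as one Kraus operator and completing it to a channel.
\end{proof}

\begin{theorem}[Finite-block converse]
\label{thm:converse}
For every pure state $\psi_{ABR}$, $r\in\mathbb{R}$, $s\in[0,1/2]$, admissible $\sigma$, and $n\geq1$,
\begin{align}
 \log\Fn\leq2n\,\phi(s,\sigma).
\end{align}
\end{theorem}

\begin{proof}
First consider one copy, and a family $\{M_x\}$ as in Lemma~\ref{lem:fidelity}. By \eqref{eq:factorization} and \eqref{eq:module},
\begin{align}
 M_x^\Gamma\rho
 =N\,(\sigma^s\otimes I_{K_B})\,\big(M_x^\Gamma\eta^{1/2}\big)\,
 \big(\eta^{1/2-s}U\otimes I_{L_B}\big).
 \label{eq:three-factors}
\end{align}
Apply \eqref{eq:holder} with $(a,b,c)=(s,\frac12,\frac12-s)$. As $\sigma$ and $\eta$ have unit trace,
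\begin{align}
 \norm{M_x^\Gamma\rho}_1\leq N\,K^s\,L^{1/2-s}\,\big\lVert M_x^\Gamma\eta^{1/2}\big\rVert_2.
\end{align}
Since $\sum_{x,k,l}(M_x^{lk})^\dagger M_x^{lk}=\Tr_{K_A}\sum_xM_x^\dagger M_x=KI_A$, we have $\sum_x\lVert M_x^\Gamma\eta^{1/2}\rVert_2^2=K$. Lemma~\ref{lem:fidelity} therefore yields
\begin{align}
 F(\psi;K,L)\leq N^2\,(K/L)^{2s}.
\end{align}
Replacing $\psi$ and $\sigma$ by $\psi^{\otimes n}$ and $\sigma^{\otimes n}$ replaces $N$ by $N^n$. The claim follows from $K/L\leq2^{nr}$.
\end{proof}

\section{Achievability}
\label{sec:achievability}

We first bound the fidelity of a random measurement, then choose the tilted state, and finally apply the bound to a typical pair of its eigenspaces.

\subsection{A random measurement}

\begin{proposition}[One-shot achievability]
\label{prop:one-shot}
Let $\psi_{ABR}$ be pure. Let $Q$ and $V$ be contractions on $B$ and $AB$, respectively, such that $X:=Q\rho V\neq0$. Then, for all $K,L\in\mathbb{N}$,
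\begin{align}
 F(\psi;K,L)\geq
 \frac{\norm{X}_2^4}{\norm{X}_\infty^2+\frac LK\norm{\Tr_A[XX^\dagger]}_\infty}.
 \label{eq:one-shot}
\end{align}
\end{proposition}

\begin{proof}
Let $G:AK_A\to L_A$ be a random matrix with independent entries uniform on $\{\pm1,\pm\mathrm{i}\}$, and let $G_1,\ldots,G_J$ be its equally likely values. Since $\E G^\dagger G=LI$, the operators $M_x:=G_x/\sqrt{JL}$ satisfy $\sum_xM_x^\dagger M_x=I$. Put $Z:=G^\Gamma X$. By \eqref{eq:module}, $\norm{Z}_1\leq\lVert G^\Gamma\rho\rVert_1$, so Lemma~\ref{lem:fidelity} gives
\begin{align}
 F(\psi;K,L)\geq\frac{\E\lVert G^\Gamma\rho\rVert_1^2}{KL^2}
 \geq\frac{(\E\norm{Z}_1)^2}{KL^2}.
 \label{eq:random-fidelity}
\end{align}
The entries of $G^\Gamma$ are those of $G$, rearranged. Hence $Z$ has the form required in Lemma~\ref{lem:moment}, with
\begin{align}
 \E ZZ^\dagger=L\,\Tr_A[XX^\dagger]\otimes I_{K_B},
 \qquad
 \E Z^\dagger Z=K\,X^\dagger X\otimes I_{L_B},
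\end{align}
and $\E\norm{Z}_2^2=KL\norm{X}_2^2$. Substituting the bound of that lemma into \eqref{eq:random-fidelity} gives \eqref{eq:one-shot}.
\end{proof}

\subsection{Choice of the tilted state}

\begin{lemma}[Stationary tilt]
\label{lem:tilt}
For every state $\rho_{AB}$ and every $r\in\mathbb{R}$, there are $s\in[0,1/2]$ and an admissible $\sigma$ whose tilted state $\eta$ satisfies, with $h:=H(A|B)_\eta$,
\begin{align}
 \eta_B=\sigma,
 \qquad
 [h-r]_+=2s\,(h-r).
 \label{eq:stationary}
\end{align}
The pair can be chosen so that $\phi(s,\sigma)=0$ if $r\geq H(A|B)_\rho$, and $\phi(s,\sigma)<0$ otherwise.
\end{lemma}

\begin{proof}
If $r\geq H(A|B)_\rho$, take $s=0$ and $\sigma=\rho_B$, for which $\eta=\rho$. Assume now that $r<H(A|B)_\rho$. We look for $\sigma$ with the same support as $\rho_B$. All operators involved then live on $A\otimes\supp\rho_B$, so we may assume $\rho_B>0$. We will minimize $\phi$ over $s\in[0,1/2]$ and states $\sigma>0$.

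\emph{Derivatives.} For a matrix $X\neq0$ and a Hermitian $T$, consider
\begin{align}
 f(\epsilon,\theta):=\log\norm{2^{\epsilon T}X}_{1/\theta}
 =\theta\log\Tr\left[\left(X^\dagger2^{2\epsilon T}X\right)^{\frac1{2\theta}}\right].
\end{align}
This function is smooth for $\epsilon\in\mathbb{R}$ and $\theta>0$, because $X^\dagger2^{2\epsilon T}X$ is positive definite on the fixed space $(\ker X)^\perp$ and zero on its complement. Using $\mathrm{d}\Tr Y^q=q\Tr[Y^{q-1}\mathrm{d}Y]$ on that space for the first derivative, and the singular values of $X$ for the second, we find
\begin{align}
 \partial_\epsilon f(0,\theta)=\Tr[T\tau],
 \qquad
 \partial_\theta f(0,\theta)=H(\tau),
 \qquad
 \tau:=\frac{(XX^\dagger)^{\frac1{2\theta}}}{\Tr[(XX^\dagger)^{\frac1{2\theta}}]}.
 \label{eq:derivatives}
\end{align}
For $X=\sigma^{-s}\rho$ and $\theta=1-s$, the state $\tau$ is the tilted state $\eta$. With $T=-\log\sigma$ we have $\phi(s+\epsilon,\sigma)=(s+\epsilon)r+f(\epsilon,1-s-\epsilon)$, and therefore
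\begin{align}
 \partial_s\phi(s,\sigma)=r-\Tr[\eta_B\log\sigma]-H(\eta_{AB}).
 \label{eq:s-derivative}
\end{align}
In particular, $\partial_s\phi(0,\rho_B)=r-H(A|B)_\rho<0$. As $\phi(0,\rho_B)=0$, the set $\{\phi\leq-\delta\}$ is nonempty for some $\delta>0$.

\emph{Existence of a minimizer.} Since $\sigma^s$ is a contraction and $1/(1-s)\leq2$,
\begin{align}
 N(s,\sigma)\geq\norm{\rho}_{1/(1-s)},
 \qquad
 N(s,\sigma)^2\geq\norm{\sigma^{-s}\rho}_2^2=\Tr\left[\sigma^{-2s}\Tr_A[\rho^2]\right].
\end{align}
The first lower bound tends to one as $s\to0$, so $s$ is bounded away from zero on $\{\phi\leq-\delta\}$. The operator $\Tr_A[\rho^2]$ is positive definite, because $\rho^2$ dominates a positive multiple of $\rho$. The second bound thus keeps the eigenvalues of $\sigma$ away from zero on this set. Hence the set is compact, and $\phi$ attains a negative minimum at some pair with $s>0$ and $\sigma>0$. Fix this pair.

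\emph{Variation of $\sigma$.} For a Hermitian $T$ on $B$, define the positive definite states
\begin{align}
 \sigma_\epsilon:=w_\epsilon^{-1/s}\left(\sigma^s2^{2\epsilon T}\sigma^s\right)^{\frac1{2s}},
 \qquad
 w_\epsilon:=\norm{2^{\epsilon T}\sigma^s}_{1/s}.
\end{align}
Then $\sigma_0=\sigma$ and $\sigma_\epsilon^{-2s}=w_\epsilon^2\,\sigma^{-s}2^{-2\epsilon T}\sigma^{-s}$. Since $N(s,\sigma_\epsilon)$ is determined by $\rho\sigma_\epsilon^{-2s}\rho$,
\begin{align}
 \log N(s,\sigma_\epsilon)
 =\log\norm{2^{\epsilon T}\sigma^s}_{1/s}
 +\log\norm{2^{-\epsilon T}\sigma^{-s}\rho}_{1/(1-s)}.
\end{align}
By \eqref{eq:derivatives}, the derivative at $\epsilon=0$ is $\Tr[T\sigma]-\Tr[T\eta_B]$. By minimality it vanishes for every $T$, so $\eta_B=\sigma$.

\emph{Variation of $s$.} Equation~\eqref{eq:s-derivative} now reads $\partial_s\phi=r-h$. Minimality gives $h=r$ if $0<s<1/2$, and $h\geq r$ if $s=1/2$. In both cases the second identity in \eqref{eq:stationary} holds.
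\end{proof}

\subsection{The achievability proof}

\begin{theorem}[Finite-block achievability]
\label{thm:achievability}
Let $\psi_{ABR}$ be pure, let $r\in\mathbb{R}$, and let $(s,\sigma)$ be as in Lemma~\ref{lem:tilt}. There is a constant $C$ such that, for all $n\geq1$,
\begin{align}
 \log\Fn\geq2n\,\phi(s,\sigma)-C\log(n+1).
\end{align}
\end{theorem}

\begin{proof}
Take $(K,L)=(\lfloor2^{nr}\rfloor,1)$ if $r\geq0$, and $(K,L)=(1,\lceil2^{-nr}\rceil)$ if $r<0$. In both cases $2^{nr-1}\leq K/L\leq2^{nr}$. Let $c,\lambda,\mu,P,Q$ be given by Lemma~\ref{lem:types} for the tilted state $\eta$. Since $\sigma=\eta_B$, the $n$th tensor power of \eqref{eq:factorization} gives
\begin{align}
 X:=Q\,\rho^{\otimes n}\,(U^\dagger)^{\otimes n}P=N^n\mu^s\lambda^{1-s}\,QP.
 \label{eq:compression}
\end{align}
We have $\norm{QP}_2^2=\Tr[PQ]>0$ and $\norm{QP}_\infty\leq1$. Moreover, $P\leq\eta^{\otimes n}/\lambda$ implies
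\begin{align}
 \Tr_{A^n}[QPQ]\leq\frac1\lambda\,Q\,\eta_B^{\otimes n}\,Q=\frac\mu\lambda\,Q.
\end{align}
Proposition~\ref{prop:one-shot}, applied to $\psi^{\otimes n}$ with $V=(U^\dagger)^{\otimes n}P$, therefore yields
\begin{align}
 \Fn\geq N^{2n}\,\frac{(\mu/\lambda)^{2s}}{1+2^{1-nr}\mu/\lambda}\,
 \big(\lambda\Tr[PQ]\big)^2.
\end{align}
Take logarithms, and use \eqref{eq:types} together with $\log(1+2^x)\leq1+[x]_+$. This gives
\begin{align}
 \log\Fn\geq n\big(2\log N+2sh-[h-r]_+\big)-2c\log(n+1)-2c-2.
\end{align}
By \eqref{eq:stationary}, the coefficient of $n$ equals $2\log N+2sr=2\phi(s,\sigma)$. The claim follows with $C=4c+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(s_\star,\sigma_\star)$ be the pair from Lemma~\ref{lem:tilt}, and put $\phi_\star:=\phi(s_\star,\sigma_\star)$. By Theorems~\ref{thm:converse} and~\ref{thm:achievability},
\begin{align}
 2n\,\phi_\star-C\log(n+1)\leq\log\Fn\leq2n\,\phi(s,\sigma)
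\end{align}
for all $n\geq1$, all $s\in[0,1/2]$, and all admissible $\sigma$. The choice $(s,\sigma)=(s_\star,\sigma_\star)$ shows that the limit $\Esc$ exists, equals $-2\phi_\star$, and satisfies \eqref{eq:polynomial}. For an arbitrary pair, dividing by $n$ and letting $n\to\infty$ gives $\phi_\star\leq\phi(s,\sigma)$. By \eqref{eq:exponent-phi}, the maximum in \eqref{eq:main} is therefore attained at $\alpha=1/(1-s_\star)$ and equals $-2\phi_\star$. Finally, Lemma~\ref{lem:tilt} shows that $\phi_\star<0$ exactly when $r<H(A|B)_\psi$.
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}

We have derived the state-merging exponent of Ref.~\cite{BCRT} from the trace-norm formula \eqref{eq:fidelity} and the factorization \eqref{eq:factorization}. The protocol that attains it is simple. Alice's measurement depends only on $|A|$, $n$, and $r$, and one of the two Schmidt ranks equals one, so no entanglement is borrowed and returned. Smooth entropies play no part in the argument, and we have not reproved the separate result of Ref.~\cite[Appendix~A]{BCRT} on the partially smoothed conditional min-entropy.

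The proof also accounts for the parameters in \eqref{eq:main}. The source appears both as the input and as the target of the protocol, so each amplitude is linear in $\rho_{AB}$. The $\alpha$-$z$ divergence is built from $\sigma^{(1-\alpha)/(2z)}\rho^{\alpha/(2z)}$, which is linear in $\rho$ precisely on the line $z=\alpha/2$. In \eqref{eq:three-factors}, the normalization of Alice's instrument controls a Hilbert--Schmidt norm and so takes up one half of the weight in H\"older's inequality. The other half is divided between the initial entanglement, with weight $s$, and the final entanglement, with weight $1/2-s$. Both weights are nonnegative exactly when $\alpha\in[1,2]$.

\end{document}
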